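# Which Pairs of Orders Can Two Third Order Schemes Have on the Same Equation?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The simplified Chebyshev-type scheme and the two-step Newton scheme have been ranked by comparing upper bounds for their errors. We determine how much of this ranking holds for the errors themselves. We assume only a continuously differentiable operator on a real Banach space with a simple zero, and measure each scheme by its order, the supremum of the exponents in its local one-step error bounds. On the real line the possible pairs of orders are exactly $(a,2a-1)$ with $1\le a\le\infty$ and $(a,3)$ with $2\le a\le\infty$. Thus the two-step Newton scheme can have the smaller order only when that order is three. In every space of dimension at least two, every pair in $[1,\infty]^2$ occurs. In particular, there is an equation in the plane on which the Chebyshev-type scheme has infinite order and the two-step Newton scheme has order one.

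## 1. Introduction

Let $X$ be a real Banach space, $D\subset X$ an open set and $G:D\to X$ a continuously differentiable operator. We consider two schemes for approximating a solution $p$ of
$$G(x)=0 \tag{1}$$
at which $G'(p)$ is invertible. Both start with the Newton step $N(x)=x-G'(x)^{-1}G(x)$.

**Simplified Chebyshev-Type Scheme** [2]: $x_{n+1}=S(x_n)$, where
$$S(x)=N(x)+\tfrac12G'(x)^{-1}\big(G'(N(x))-G'(x)\big)(x-N(x)). \tag{2}$$

**Two-Step Newton Scheme** [3,4]: $x_{n+1}=T(x_n)$, where
$$T(x)=N(x)-G'(x)^{-1}G(N(x)). \tag{3}$$

For smooth $G$, both have order at least three. Regmi, Argyros and George [1] bound their one-step errors under a common set of conditions on $G'$ alone. They compare the two bounds and conclude in favor of scheme (3).

An inequality between upper bounds need not hold between the errors. For example, let
$$G_*(x)=\begin{cases}x,&x\le0,\\ \frac23x+\frac2{27}\big(1-(1-3x)^{3/2}\big),&0<x<\frac13.\end{cases} \tag{4}$$
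The derivative is Lipschitz near $p=0$. Scheme (2) finds $p$ in one step from every nearby point, while $T(x)\sim x^3/8$ as $x\downarrow0$ (Example 3).

We therefore ask which comparisons hold for every individual equation. For $\Phi=S$ or $T$, define
$$\operatorname{ord}\Phi=\sup\{k\ge1:\ \|\Phi(x)-p\|=O(\|x-p\|^k)\text{ as }x\to p\}.$$
This is the best exponent available, for the given $G$, in error bounds of the kind compared in [1]. We find all pairs $(\operatorname{ord}S,\operatorname{ord}T)$. For $X=\mathbb R$ they form the set
$$\{(a,2a-1):1\le a\le\infty\}\ \cup\ \{(a,3):2\le a\le\infty\}. \tag{5}$$
For $\dim X\ge2$ they fill $[1,\infty]^2$.

Most earlier studies pass from smoothness to speed [1–5]. Orders of sequences are surveyed in [6], and rates under Hölder and weaker smoothness are studied in [7]. To obtain (5) we need the converse direction. The closest result known to us is due to Manton [8], who gives a necessary and sufficient condition for local quadratic convergence of Newton's method to a nondegenerate critical point of a $C^2$ function.

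Scheme (2) presents a further difficulty. It evaluates $G'$ at $N(x)$, and for merely continuous $G'$ this value can be large enough to cancel the other error terms. We show that on the line such cancellation cannot raise the order above one, while in the plane it can make the order infinite. We know of no earlier result of either kind.

Section 2 contains the comparison theorems, and Section 3 the scalar examples.

## 2. Error Comparison

Our standing condition is the following.

**(H)** $G$ is continuously differentiable near $p$, $G(p)=0$, and $G'(p)$ is invertible.

Both schemes commute with translations and are unchanged when $G$ is multiplied by $G'(p)^{-1}$. So we take $p=0$ and $G'(0)=I$. For $\sigma\ge0$, consider the center condition

**(C$_\sigma$)** $\|G'(x)-I\|=O(\|x\|^\sigma)$ as $x\to0$.

Let $q\in[0,\infty]$ be the supremum of the $\sigma$ for which it holds. Condition (C$_\sigma$) gives $N(x)=O(\|x\|^{1+\sigma})$. By (2) and the identity $T=G'(x)^{-1}(G'(x)N-G(N))$, it also gives
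$$S(x)=O(\|x\|^{1+\sigma}),\qquad T(x)=O(\|x\|^{1+2\sigma}). \tag{6}$$

Suppose first that $X=\mathbb R$. Define the following functions, extending the first four continuously to $0$:
$$M=\frac{G(x)}x,\quad m=M-1,\quad w=G'-M=xm',\quad z=\frac{N(x)}x=\frac w{G'},\quad F(\zeta)=\frac{1-3\zeta}{(1-\zeta)^2}.$$
Using $G'=M/(1-z)$, we rewrite (3) and (2) as
$$T(x)=\frac{xw\,\big(w+m(x)-m(N(x))\big)}{G'(x)^2} \tag{7}$$
and
$$G'(N(x))-MF(z)=\frac{2M}{(1-z)^2}\,\frac{S(x)}x. \tag{8}$$

The main step on the line is to obtain some positive exponent from continuity alone.

**Lemma 1.** *Let $X=\mathbb R$ and assume (H). If $S(x)=O(|x|^{1+\sigma})$ for some $\sigma>0$, then $q>0$.*

**Proof.** Put $L=e^8$ and $\delta=1/(2L)$. Choose $r_0\in(0,1)$ so small that $|G'-1|,|m|,|z|\le\delta$ on $[-r_0,r_0]$. For such $x$ and $|\zeta|\le\delta$ we have $-2\le M(x)F'(\zeta)\le-\frac12$.

For $x\ne0$ and $|u|\le3\delta|x|$, define the positive functions
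$$H_u(x)=\frac{G(x)}{x-u},\qquad R_u(x)=\frac{x-3u}{x-u}.$$
Their product is $M(x)F(u/x)$, and
$$H_u'(x)=\frac{G'(x)(N(x)-u)}{(x-u)^2},\qquad R_u'(x)=\frac{2u}{(x-u)^2}. \tag{9}$$
For $r\le r_0$ put $\varepsilon=c_0r^\sigma$. By (8), the constant $c_0>0$ can be chosen so that
$$|G'(u)-H_u(x)R_u(x)|\le\varepsilon\quad\text{whenever }0<|x|\le r\text{ and }N(x)=u. \tag{10}$$

Call $[0,r]$ and $[-r,0]$ the two *sides*. Replacing $G(x)$ by $-G(-x)$ exchanges them, so a statement about one side need only be proved for $[0,r]$. For $\kappa=\pm1$ set
$$\mu_\kappa(r)=\max_{|x|\le r}\kappa m(x).$$

*Step 1: $m$ is almost monotone on each side.* At a nonzero critical point of $m$ we have $N=0$, so $|m|\le\varepsilon$ by (10). Let $x^*$ be the largest point of $[0,r]$ with $|m(x^*)|\le\varepsilon$. Then $|m|\le\varepsilon$ on $[0,x^*]$. On $(x^*,r]$ there is no critical point, and $|m|$ is strictly increasing. Hence each side has a *type* $\kappa\in\{\pm1\}$, not necessarily unique, meaning that on this side
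$$\kappa m(x_1)\le\kappa m(x_2)+2\varepsilon\quad\text{for }|x_1|\le|x_2|. \tag{11}$$
Moreover, if $\mu_\kappa(r)>\varepsilon$, then this maximum is attained at an endpoint $x=\pm r$, the side of $x$ has type $\kappa$, and $\kappa z(x)>0$.

*Step 2: averages of $G'$ are almost monotone.* For an interval $J$ in a side, let $J_{\rm in}$ and $J_{\rm out}$ be its halves nearer to and farther from $0$. Say that the side has property $Q_\kappa(E)$ if, for all such $J$,
$$\kappa\Big(\int_{J_{\rm in}}G'-\int_{J_{\rm out}}G'\Big)\le E\max_{x\in J}|x|. \tag{12}$$
Since $G(x)=x+xm(x)$, every side has both properties $Q_{\pm1}(4\max|m|)$, the maximum being taken over that side. We claim that a side of type $\kappa$ also has $Q_\kappa(8\varepsilon)$.

By continuity we may take $J=[x_-,x_+]\subset(0,r]$. Write the chord of $G$ over $J$ as $\lambda(x-u)$. As $\lambda$ is a value of $G'$, we have $|u|\le3\delta x_-$. It suffices to prove
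$$\kappa\big(G(x)-\lambda(x-u)\big)\le4\varepsilon x\quad(x\in J) \tag{13}$$
and to evaluate at the midpoint.

If $\kappa u\le0$, the left side of (13) equals
$$\kappa x\big(m(x)-m(x_+)\big)+\kappa\lambda u(1-x/x_+),$$
which is at most $2\varepsilon x$ by (11).

Let $\kappa u>0$. The function $\kappa(H_u-\lambda)$ vanishes at both ends of $J$. If its maximum is positive, it is attained at an interior point $x_2$, and $N(x_2)=u$ by (9).

There is a point $x_1\in(0,x_2]$ with $N(x_1)=u$ and $\kappa H_u(x_1)\le\kappa\lambda$. Indeed, if $\kappa N(x_-)\ge\kappa u$, take the last solution of $N=u$ in $(0,x_-]$, which exists because $N(0)=0$. Otherwise take the first solution after $x_-$. In both cases (9) gives the inequality.

Since $\kappa R_u$ is increasing, (10) at $x_1$ and $x_2$ yields
$$\kappa\big(H_u(x_2)-H_u(x_1)\big)R_u(x_2)\le2\varepsilon.$$
Thus $\kappa(H_u-\lambda)\le3\varepsilon$ on $J$, and (13) follows.

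*Step 3: a pointwise bound for $G'$.* Let $0<|v|\le r'\le r$ and $E\ge\varepsilon$. Assume that either $\kappa z(v)\le0$ or the side containing $N(v)$ has $Q_\kappa(E)$. We claim that
$$\kappa(G'(v)-1)\le\mu_\kappa(r')+2\delta|v|/r'+10\sqrt E. \tag{14}$$

Take $v>0$. If $\kappa z(v)\le5\sqrt E$, the claim follows from $G'-1=m+G'z$. Otherwise put
$$u_1=N(v),\qquad l=5\sqrt E\,v,\qquad u_0=u_1-\kappa l.$$
Then $u_0$ lies strictly between $0$ and $u_1$. Let $J$ be the interval with endpoints $u_0$ and $u_1$.

Suppose that $N$ takes the value $u_0$ on $[v,r]$. For each interior point $u$ of $J$, there is then an interval in $(0,r]$ containing $v$ on which $\kappa N\ge\kappa u$, with equality at both ends. On that interval $|u|\le\delta x$, and $\kappa H_uR_u$ is nondecreasing by (9). Applying (10) at both ends gives
$$|G'(u)-M(v)F(u/v)|\le\varepsilon.$$
The derivative of $M(v)F(u/v)$ with respect to $u$ is at most $-1/(2v)$. Since $l\le v$, the left side of (12) is therefore at least
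$$\frac{l^2}{8v}-\varepsilon l\ge\frac{17}8Ev>E|u_1|.$$
This contradicts $Q_\kappa(E)$.

Hence $\kappa N>\kappa u_0$ on $[v,r]$, and (9) gives $\kappa H_{u_0}(v)\le\kappa H_{u_0}(r')$. Since $G(v)=G'(v)(v-u_1)$, we also have
$$|H_{u_0}(v)-G'(v)|\le10\sqrt E,\qquad |H_{u_0}(r')-M(r')|\le2\delta v/r'.$$
This proves (14).

*Step 4: decay.* First take $\kappa=1$ and $E=8\varepsilon$. Write $\mu=\mu_\kappa$ and $E=c_1r^\gamma$. The function $\mu$ is nondecreasing, locally Lipschitz on $(0,r_0]$, and tends to $0$ at $0$.

Let $r<r_0$ be a point of differentiability with $\mu(r)>\varepsilon$, and let $x=\pm r$ attain the maximum. By Step 1,
$$r\mu'(r)=\kappa w(x)\ge\tfrac34|z(x)|.$$
The point $v=N(x)$ lies on the side of $x$, which has type $1$. So does $N(v)$ if $z(v)>0$. Step 2 therefore allows us to use (14) with $r'=r/L$. Together with (10), this gives
$$\mu(r)-2|z(x)|-\varepsilon\le\kappa(G'(v)-1)\le\mu(r/L)+|z(x)|+10\sqrt E.$$
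Consequently
$$\mu(r)-\mu(r/L)\le4r\mu'(r)+O(r^{\gamma/2}). \tag{15}$$
This is trivial when $\mu(r)\le\varepsilon$, so it holds almost everywhere. Integrating from $0$ with respect to $dr/r$, we obtain
$$8\mu(r/L)\le\int_{r/L}^r\mu(\tau)\frac{d\tau}\tau\le4\mu(r)+O(r^{\gamma/2}).$$
Iteration gives $\mu(r)=O(r^\nu)$ for $0<\nu<\min\{\gamma/2,(\log2)/8\}$.

Now take $\kappa=-1$. A side of type $-1$ has $Q_{-1}(8\varepsilon)$. On a side of type $1$ we have $-2\varepsilon\le m\le\mu_1(r)=O(r^\nu)$. Thus both sides have $Q_{-1}(E)$ with $E=c_2r^\nu\ge\varepsilon$. Hence (14) is available at every $v$, and the same derivation of (15) shows that $\mu_{-1}$ also decays like a power.

After decreasing $\nu$, we have $m(x)=O(|x|^\nu)$. Both sides then have both properties $Q_{\pm1}(c_3r^\nu)$. Applying (14) with $r'=r=|v|^{1/2}$ and both signs gives $G'(v)-1=O(|v|^{\nu/4})$. ∎

We can now reverse the estimates (6).

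**Theorem 1.** *Let $X=\mathbb R$, assume (H), and let $\sigma>0$.*

1. *$T(x)=O(|x|^{1+2\sigma})$ if and only if (C$_\sigma$) holds.*
2. *If $\sigma<1$, then $S(x)=O(|x|^{1+\sigma})$ if and only if (C$_\sigma$) holds.*
3. *If $\sigma>1$ and $S(x)=O(|x|^{1+\sigma})$, then (C$_1$) holds. Moreover, either (C$_\sigma$) holds or $q=1$.*

**Proof.** Sufficiency in parts 1 and 2 is (6).

Suppose that $T(x)=O(|x|^{1+2\sigma})$. If $\mu_\kappa'(r)$ exists and is positive, the maximum defining $\mu_\kappa(r)$ is attained at some $x=\pm r$. At that point $\kappa w=r\mu_\kappa'(r)>0$ and $\kappa(m(x)-m(N(x)))\ge0$. By (7), $w^2=O(r^{2\sigma})$ there. Thus $\mu_\kappa'(r)=O(r^{\sigma-1})$ almost everywhere, for both signs, and so $m=O(|x|^\sigma)$.

Now (7) gives $w^2=O(|x|^{2\sigma}+|w||x|^\sigma)$ for all small $x$. Hence $w=O(|x|^\sigma)$. Since $G'-1=m+w$, part 1 follows.

Suppose that $S(x)=O(|x|^{1+\sigma})$. By Lemma 1, (C$_\gamma$) holds for some $\gamma>0$. For any such $\gamma$,
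$$MF(z)=1+m-w+O(|x|^{2\gamma}),\qquad G'(N(x))=1+O(|x|^{\gamma+\gamma^2}).$$
So (8) gives
$$x^2(m/x)'=w-m=O(|x|^\beta)\quad\text{for }0<\beta\le\min\{\sigma,2\gamma,\gamma+\gamma^2\}. \tag{16}$$
If $\beta<1$, integration from a fixed small point on each side gives $m=O(|x|^\beta)$, and hence (C$_\beta$). Finitely many repetitions give (C$_\sigma$) when $\sigma<1$, which proves part 2. When $\sigma>1$ they give (C$_{3/4}$).

In the latter case, (16) holds with some $\beta>1$. Then $m/x$ has finite one-sided limits $c_\pm$ at $0$, and
$$G'(x)-1=2c_\pm x+O(|x|^\beta)\quad\text{as }x\to0^\pm.$$
This gives (C$_1$). If one of $c_\pm$ is nonzero, then $q=1$. Otherwise (C$_\beta$) holds, and we repeat the argument, integrating (16) from $0$, until $\beta=\sigma$. ∎

**Theorem 2.** *Let $X=\mathbb R$ and assume (H). Then $\operatorname{ord}T=1+2q$. Moreover, $\operatorname{ord}S=1+q$ if $q\ne1$, and $\operatorname{ord}S\ge2$ if $q=1$. The pairs $(\operatorname{ord}S,\operatorname{ord}T)$ that occur are exactly those in (5).*

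**Proof.** The formula for $T$ follows from part 1 of Theorem 1, and (6) gives $\operatorname{ord}S\ge1+q$. If this inequality is strict, choose $\sigma\ne1$ with $q<\sigma<\operatorname{ord}S-1$. Part 2 excludes $\sigma<1$, and part 3 then gives $q=1$. Examples 1–3 below realize every point of (5). ∎

**Remark 1.** On the line we obtain
$$\operatorname{ord}T\ge\min\{2\operatorname{ord}S-1,\,3\}.$$
Also, a bound $S(x)=O(|x|^k)$ with any $k>2$ forces $T(x)=O(|x|^3)$. So, at the level of orders, the preference of [1] for scheme (3) is correct for every scalar equation up to order three, with no majorant conditions. The function (4) shows that three cannot be increased.

No such relation remains when there is a second variable.

**Theorem 3.** *Let $X$ be a real Banach space with $\dim X\ge2$, and let $a,b\in[1,\infty]$. There is an operator $G$ satisfying (H), with $G'$ uniformly continuous near $p$, such that $\operatorname{ord}S=a$ and $\operatorname{ord}T=b$.*

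We send the Newton points close to an axis and prescribe the transversal derivative there. Scheme (2) reads this derivative, while scheme (3) does not. Prescribing a normal derivative by a thinly supported correction is a standard device. The additional idea is to store a coordinate of $x$ in a very small displacement of $N(x)$ from the axis, so that different starting points can receive different corrections.

**Proof.** It suffices to treat $\mathbb R^2$. In general, we split off a two-dimensional subspace and let $G$ be the identity on a closed complement. Write $x=(s,t)$ and $\ell(s)=\log(1/|s|)$. Call a quantity *negligible* if it is $O(\|x\|^n)$ for every $n$.

*Step 1: triangular operators.* Let $G_0(s,t)=(s,t+g(s,t))$ with $g(0,t)=0$. For this operator,
$$N=(0,Y),\qquad Y=\frac{sg_s+tg_t-g}{1+g_t},\qquad T=\Big(0,\frac{Yg_t}{1+g_t}\Big). \tag{17}$$
If the matrix $G_0'(N)$ in (2) is replaced by $B_\varphi=\begin{pmatrix}1&0\\ \varphi&1\end{pmatrix}$, the result is
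$$\Big(0,\ \frac{(1+2g_t)Y-g+s\varphi}{2(1+g_t)}\Big). \tag{18}$$

*Step 2: the choice of $g$.* Define $f$ near $0$ by $f(0)=0$ and
$$f(s)=\begin{cases}-|s|/\ell(s),&a=1,\\-s^2\ell(s),&a=2,\\0,&a=\infty,\\-|s|^a,&\text{otherwise}\end{cases}\quad(s<0),\qquad
f(s)=\begin{cases}s/\ell(s),&b=1,\\0,&b=\infty,\\s^{(1+b)/2},&\text{otherwise}\end{cases}\quad(s>0).$$
Then $f$ is $C^1$ and $f'(0)=0$. Put $Y_0=sf'-f$. For small $s<0$,
$$Y_0\le0,\qquad|Y_0-f|=|s|^{a+o(1)}, \tag{19}$$
where the last expression means $0$ if $a=\infty$. If $b=\infty$, take $g=f$ and $G=G_0$. Then (17) and (18), with $\varphi=0$, finish the proof.

Assume $b<\infty$. For small $s>0$ we have $Y_0=s^{(1+b)/2+o(1)}>0$, the ratio $sY_0'/Y_0$ lies between two positive constants, and $Y_0/s=O(1/\ell(s))$.

We work on a small square $|s|,|t|\le t_0<1$. Set $s_k=10^{-k}$, $d_k=Y_0(s_k)$ and $\Sigma_k=[s_k,6s_k]\times\mathbb R$, using only those $k$ with $6s_k<t_0$. Fix a smooth function $\psi\not\equiv0$ supported in $(3,4)\times(-1,1)$, and put
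$$g(s,t)=f(s)+\theta\sum_kd_k\,\psi(s/s_k,t/s_k).$$
We call the terms of the sum *bumps*. Off their supports, $Y=Y_0(s)$.

On $\Sigma_k$, the derivative $Y_0'$ is comparable to $d_k/s_k$, and $Y_s-Y_0'=O(\theta d_k/s_k)$, uniformly in $k$. Fix $\theta>0$ so small that $|g_t|\le\frac12$ and $Y_s>0$ on every strip. Then $(s,t)\mapsto(t,Y)$ is a diffeomorphism of $\Sigma_k$ onto $\mathbb R\times[Y_0(s_k),Y_0(6s_k)]$. We may therefore define
$$\varphi_0(Y_0(s))=\frac{f(s)-Y_0(s)}s\quad(s>0),\qquad
\varphi_k(t,Y)=\frac{g-(1+2g_t)Y}s-\varphi_0(Y)\quad\text{on }\Sigma_k. \tag{20}$$

The function $\varphi_0$ is smooth for small $\tau>0$, with $\varphi_0(\tau)\to0$ and $\varphi_0'(\tau)=O(1/\tau)$ as $\tau\to0$. Extended by zero, $\varphi_k$ is smooth and supported in $[-s_k,s_k]\times I_k$, where $I_k=[Y_0(3s_k),Y_0(4s_k)]$. Also $\sup|\varphi_k|\to0$.

*Step 3: the corrections.* Let
$$\eta(t)=\exp(-e^{1/t}),\qquad\Gamma=\{(s,t):t>0,\ |s|\le\eta(t)\}.$$
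The cusp $\Gamma$ misses the supports of the bumps, on which $|t|<s$. Take a smooth $\chi$ supported in $[-1,1]$ and equal to $1$ near $0$. For numbers $\varepsilon_k>0$ to be chosen, put
$$K_0(s,t)=s\varphi_0(t)\chi(s/\eta(t)),\qquad K_k(s,t)=\varepsilon_k\int_{s/\varepsilon_k-3}^{s/\varepsilon_k}\varphi_k(\rho,t)\,d\rho,$$
with $K_0=0$ for $t\le0$.

Choose a smooth function $U_k$ supported in $\Sigma_k$ such that
$$\rho_k:=s\,\partial_sU_k+(t-Y)\,\partial_tU_k-U_k\quad\text{equals }t\text{ for }2s_k\le s\le5s_k. \tag{21}$$
To obtain it, solve the linear equation $\rho_k=t$ on $\Sigma_k$ with zero data at $s=s_k$, and multiply by a cutoff in $s$. The characteristics $dt/ds=(t-Y)/s$ cross the whole strip, because $Y$ and $Y_t$ are bounded there.

Define
$$G(s,t)=\Big(s+\sum_k\varepsilon_kU_k,\ \ t+g+K_0+\sum_kK_k\Big),\qquad h(x)=G(x)-x.$$
We require each $\varepsilon_k$ to be so small that, on the square,
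$$\varepsilon_k(|U_k|+\|\nabla U_k\|)\le s^2,\qquad\operatorname{supp}K_k\subset\Gamma,\qquad|K_k|+|\partial_tK_k|\le\eta(t)\ \text{ on }\Gamma. \tag{22}$$

The terms within each sum have disjoint supports. By (22), $\sum\varepsilon_kU_k$ is $C^1$ and vanishes with its gradient on $s=0$. The sum of the bumps, $K_0$ and $\sum K_k$ are smooth away from the origin, and their values and gradients tend to zero there. Hence $G$ is $C^1$, with $G(0)=0$ and $G'(0)=I$.

Since $\partial_tK_0=O(\eta/t+\eta')$, we also have
$$|s|+\|h\|+\|\partial_th\|=O(\eta(t)^{1/2})\ \text{ on }\Gamma,\qquad\|\partial_th(x)\|=O\big(1/\ell(\|x\|)\big)\ \text{ as }x\to0. \tag{23}$$

*Step 4: the errors.* There are three regions.

(a) Let $x\in\Gamma$. By (23), both $h(x)$ and $h'(x)x$ are $O(\eta^{1/2})$. Hence so are $N(x)$ and $T(x)$. Moreover,
$$\big(G'(N)-G'(x)\big)(x-N)=t\,\partial_th(N)+O(\eta^{1/2})=O(e^{-1/t}),$$
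by the second estimate in (23). Thus $S$ and $T$ are negligible on $\Gamma$.

(b) Let $x$ lie outside $\Gamma$ and all the strips. Then $N=(0,Y_0(s))$, and $Y_0(s)$ belongs to no $I_k$. So $G(N)=N$ and $T(x)=0$. If $s>0$, then $G'(N)=B_{\varphi_0(Y_0(s))}$, and $S(x)=0$ by (18) and (20). If $s\le0$, then $G'(N)=I$ and $S(x)=(0,(Y_0-f)/2)$.

(c) Let $x\in\Sigma_k\setminus\Gamma$. Here $G=G_0+(\varepsilon_kU_k,0)$. Fix $k$ and let $\varepsilon_k\to0$. Solving $G'(x)N=G'(x)x-G(x)$ gives
$$N(x)=\big(\varepsilon_k\rho_k(x)+O(\varepsilon_k^2),\ Y+O(\varepsilon_k)\big).$$
Thus $N(x)$ approaches a compact segment of the positive $t$-axis. This segment is at positive distance from the supports of the bumps and of the integral corrections $K_j$ with $j\ne k$.

At $N(x)$, the terms $f$ and $\sum\varepsilon_jU_j$ tend to zero together with their gradients. Also $K_0\to0$, $\nabla K_0\to(\varphi_0(Y),0)$, and $K_k$ and $\partial_tK_k$ are $O(\varepsilon_k)$. Finally,
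$$\partial_sK_k(N(x))\to\varphi_k(\rho_k,Y)-\varphi_k(\rho_k-3,Y)=\varphi_k(t,Y).$$
For $2s_k\le s\le5s_k$, the last equality follows from (21) and $|t|<1$. For the other $s$ we have $Y\notin I_k$, so all three terms vanish.

It follows that $G(N)\to(0,Y)$ and $G'(N)\to B_\varphi$, where $\varphi=\varphi_0(Y)+\varphi_k(t,Y)$. By (17), (18) and (20),
$$S(x)\to0,\qquad T(x)\to\Big(0,\frac{Yg_t}{1+g_t}\Big).$$
These limits are uniform over the part of $\Sigma_k\setminus\Gamma$ in the square, and over all choices of the other $\varepsilon_j$ satisfying (22). We now fix $\varepsilon_k$ so that both deviations from the limits are at most $s_k^k$. Since $\|x\|\ge s_k$ on $\Sigma_k$, the deviations are negligible.

To conclude, $S$ is negligible except in region (b) with $s<0$. That region contains the negative $s$-axis, so (19) gives $\operatorname{ord}S=a$. The map $T$ is negligible except on the supports of the bumps. On the $k$th support, $\|x\|$ is comparable to $s_k$, and the maximum of $|Yg_t/(1+g_t)|$ is comparable to $d_k^2/s_k=s_k^{b+o(1)}$. Hence $\operatorname{ord}T=b$. ∎

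**Remark 2.** Since their derivatives are uniformly continuous near $p$, these operators satisfy conditions (A1)–(A3) of [1] on a small ball, with $\omega_0(0)=\omega(0)=0$. So in dimension at least two those conditions imply no relation between the two orders. We do not claim that the derivatives are Hölder continuous. With a Lipschitz derivative, (6) forces $a\ge2$ and $b\ge3$.

## 3. Examples

In all examples $X=\mathbb R$, $p=0$ and $x_+=\max\{x,0\}$.

**Example 1.** The functions $x+x/\log(1/|x|)$, $x+|x|^a$ with $1<a<\infty$, and $x$ have $q=0$, $q=a-1$ and $q=\infty$, respectively. By the order formulas in Theorem 2, they realize all pairs $(a,2a-1)$ with $a\ne2$.

**Example 2.** Let $G(x)=x+x^2\log|x|$. Then $q=1$ and $w-m=x$. The left side of (8) is $x+O(x^2\log^2|x|)$, so $S(x)\sim x^2/2$. The pair of orders is $(2,3)$.

**Example 3.** Let $G=G_*$ be given by (4). For $x>0$ put $A=G'(x)=(2+\sqrt{1-3x})/3$. Then
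$$x=(1-A)(3A-1),\qquad M=\frac{2A^2}{3A-1},\qquad z=\frac{A-1}{3A-1}<0,\qquad F(z)=\frac{3A-1}{2A^2}.$$
Thus $MF(z)=1=G'(N(x))$, and $S(x)=0$ by (8). This also holds for $x\le0$. Since $m\sim w\sim-x/4$, formula (7) gives $T(x)\sim x^3/8$ as $x\downarrow0$. The pair of orders is $(\infty,3)$.

For $2<a<\infty$, let $G=G_*+x_+^a$. We still have $q=1$, and $N(x)<0$ for small $x>0$. The new term increases $m$ by $x^{a-1}$ and $w$ by $(a-1)x^{a-1}$. As a function of $(m,w)$, the product $MF(z)$ is smooth, with gradient $(1,-1)$ at the origin. Hence (8) gives $S(x)\sim\frac{a-2}2x^a$ as $x\downarrow0$, and the pair of orders is $(a,3)$.

**Example 4.** Our orders describe one-step bounds valid on a whole neighborhood, and individual sequences may converge faster. For $G=x+x_+^{3/2}$, formulas (7) and (8) give $S(x)\sim-\frac14x^{3/2}$ and $T(x)\sim\frac34x^2$ as $x\downarrow0$. The orders are $(\frac32,2)$. Yet scheme (2) terminates after two steps, because its first step lands where $G$ is linear.

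## 4. Conclusions

For continuously differentiable real equations with a simple zero, we have found every pair of one-step orders that schemes (2) and (3) can have. On the line, the order of scheme (3) determines that of scheme (2) unless it equals three, and this is the only case in which scheme (2) can have the larger order. In dimension at least two the orders are independent. So the ranking proposed in [1] extends to the true orders of scalar equations up to order three, and under continuity of the derivative alone it extends neither beyond order three nor to systems.
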